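# Isolation Is the Only Dilemma for Compact Transformers, Unless They Are Analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasten et al. proved that the infinite sequences eventually learned by a Transformer with compact positional encoding are isolated from each other. We ask whether anything else prevents sequences from being learned together. We prove that a set of sequences is exactly the set learned by some compact Transformer if and only if it is countable, isolated, and closed under finite changes. One two-layer network with a single ReLU neuron realizes all such sets as its encodings vary, and one layer is not enough. For any $\delta>0$, the same network can confidently predict a $1-\delta$ fraction of the tokens of every periodic sequence. The answer changes when all components are real-analytic, as with GELU or SwiGLU activations. For any depth and any compact positional encoding, the worst-case fraction of confident correct predictions on periodic sequences is then at most that of a random guess. This happens already inside a family of sequences that are almost as far apart as random ones.

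## 1 Introduction

A language model is expected to follow many patterns with one set of weights. To understand its limitations, we need to know which patterns it can represent *together*. Pasten et al. [1] made this precise for decoder-only Transformers with bounded positional encodings, which they call compact. Such a Transformer *eventually learns* an infinite sequence if, from some point on, it prefers the correct next token by a fixed positive margin. Any one sequence can be learned. However, every learned sequence has a neighborhood, in relative Hamming distance, where nothing essentially different is learned. This property, *isolation*, forces dilemmas: choices between sequences that cannot all be kept. This paper asks whether there are any other dilemmas.

### 1.1 Our contribution

Consider the sequences $(0^{k-1}1)^\omega$ for $k\ge2$:

$$010101\ldots,\qquad 001001001\ldots,\qquad 000100010001\ldots,\qquad\ldots$$

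They approach the all-0 sequence. By isolation, a Transformer that learns the all-0 sequence misses all but finitely many of them. If we give up the all-0 sequence, can one Transformer learn all the others? If we insist on all periodic sequences, how many tokens does the dilemma cost? The answers are governed by two phenomena.

**Coexistence.** Every countable isolated family is learned by a single compact Transformer. That Transformer can be made to learn nothing else, apart from finite modifications of the members (Theorem 1). This classifies the sets of sequences that compact Transformers learn. The remaining dilemmas are cheap: on an *arbitrary* countable family, the fraction of tokens without a confident correct prediction can be made as small as we like (Theorem 2).

The construction divides the positions among infinitely many experts, one for each sequence. An expert votes when the prompt is close to its sequence. The votes of late experts are necessarily weak, so early experts must be silent when they do not apply. A ReLU neuron provides that silence.

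**Interference.** A nonzero analytic function cannot be silent on an interval. We show that no amount of depth or positional information gets around this. If the components of a compact Transformer are real-analytic, then its worst-case accuracy on periodic sequences is at most $1/|\Sigma|$, where $\Sigma$ is the alphabet (Theorem 3). The failure occurs inside a fixed family whose pairwise distances are nearly $1-1/|\Sigma|$, so isolation does not explain it.

**Implications.** The isolation theorem of [1] is optimal in its model, and the sequences displayed above can all be learned at once. On the other hand, softmax attention, rotary encodings, GELU, SwiGLU, and layer normalization with a positive stabilizing constant are all given by analytic functions. For Transformers built from these parts, [1] gives a periodic sequence that is not learned perfectly. We obtain periodic sequences on which accuracy is at most chance level plus any prescribed $\eta>0$. With one ReLU neuron allowed, the best worst-case accuracy rises from $1/|\Sigma|$ to arbitrarily close to $1$.

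### 1.2 Related work

The closest work is [1], which builds on the sensitivity bounds of Hahn [2] and the representational collapse of Barbero et al. [3]. It proves that isolation is necessary, and remarks that it is sufficient for *finite* families. For a finite family, each sequence can have its own attention heads. The difficulty here is to serve infinitely many sequences with a fixed network, and to exclude all unwanted ones. Later work studies particular encodings [4] and the long-run behavior of sampled text [5]. We do not know of an earlier classification of the learned sets, or of a chance-level bound that holds for every compact encoding.

Furuya, de Hoop and Peyré [6] characterize the causal maps that Transformers approximate uniformly on equicontinuous inputs. In their setting, one attention layer is as good as many. Similarly, constructions with a common margin usually survive the replacement of ReLU by GELU; see [7] for a recent example. In the definition of [1] the margin depends on the sequence, and we show that both depth and activation then matter.

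Several ingredients are borrowed. Prediction by weighted voting over an enumeration goes back to Barzdin and Freivalds [8]; see also [9]. Dooley et al. [10] program a fixed Transformer through its positional encoding to compute symmetric functions. Extending attention to distributions of tokens is standard [5, 6, 11]. Nikolaou et al. [12] use analyticity in the parameters, at bounded context length, to prove injectivity. We use analyticity in the distribution of the prompt, uniformly in its length.

### 1.3 Organization

Section 2 gives the definitions. Sections 3 and 4 state the results on coexistence and interference. All proofs are in Appendix A.

## 2 Preliminaries

The alphabet $\Sigma$ has $q\ge2$ tokens, and $\Delta(\Sigma)$ is the set of probability distributions on it. We write $\|\cdot\|$ for the $\ell_\infty$-norm and $\mathbb N=\{1,2,\dots\}$.

**Transformers.** We use the model of [1], with several heads per layer. As noted there, extra heads can be simulated by extra layers, so this only affects how layers are counted.

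**Definition 1.** An *attention layer* with $H$ heads consists of a positional encoding $p\colon\mathbb N^2\to\mathbb R^d$ and continuous functions $val_h\colon\mathbb R^d\to\mathbb R^d$, $w_h\colon(\mathbb R^d)^3\to(0,\infty)$ for $h\le H$, and $F\colon(\mathbb R^d)^{H+1}\to\mathbb R^d$. It maps $(x_1,\dots,x_n)$ to $(y_1,\dots,y_n)$, where

$$a_j^h=\frac{\sum_{i\le j}w_h(x_i,x_j,p(i,j))\,val_h(x_i)}{\sum_{i\le j}w_h(x_i,x_j,p(i,j))},\qquad y_j=F(a_j^1,\dots,a_j^H,x_j).$$

**Definition 2.** A *Transformer* $T$ consists of an embedding $e\colon\Sigma\times\mathbb N\to\mathbb R^d$, finitely many attention layers, and a continuous map $P\colon\mathbb R^d\to\Delta(\Sigma)$. To compute $T(\alpha_1\ldots\alpha_n)$, pass the vectors $e(\alpha_j,j)$ through the layers and apply $P$ at position $n$. We call $T$ *compact* if $e$ and all positional encodings are bounded. We call it *analytic* if all the functions $val_h,w_h,F,P$ are real-analytic.

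Analyticity puts no restriction on $e$ or $p$.

**Learning.** The *margin* of $T$ on $\alpha\in\Sigma^\omega$ at time $n$ is

$$M_n(\alpha)=T(\alpha_1\ldots\alpha_n)(\alpha_{n+1})-\max_{\sigma\ne\alpha_{n+1}}T(\alpha_1\ldots\alpha_n)(\sigma).$$

**Definition 3.** $T$ *eventually learns* $\alpha$ if $\liminf_n M_n(\alpha)>0$. The set of such $\alpha$ is $\mathcal L(T)$. The *accuracy* of $T$ on $\alpha$ is

$$\operatorname{acc}(T,\alpha)=\sup_{\varepsilon>0}\ \liminf_{N\to\infty}\frac{|\{n\le N: M_n(\alpha)\ge\varepsilon\}|}{N}.$$

The first notion is from [1]. The second is its fractional version: it counts the correct predictions whose margin does not vanish.

**Isolation.** Let $D_n(\alpha,\beta)$ be the number of positions $i\le n$ with $\alpha_i\ne\beta_i$, and let $d_H(\alpha,\beta)=\liminf_n D_n(\alpha,\beta)/n$. Write $\alpha\sim\beta$ if the two sequences differ in finitely many positions. A set $S\subseteq\Sigma^\omega$ is *isolated* if for every $\alpha\in S$ there is $\delta>0$ such that $d_H(\alpha,\beta)>\delta$ for all $\beta\in S$ with $\beta\not\sim\alpha$.

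**Fact 1** ([1], Theorems 1 and 2, Proposition 1). *Let $T$ be a compact Transformer.*

1. *For every $\varepsilon>0$ there is $\delta>0$ such that $\alpha_n=\beta_n$ and $D_n(\alpha,\beta)\le\delta n$ imply $\|T(\alpha_1\ldots\alpha_n)-T(\beta_1\ldots\beta_n)\|\le\varepsilon$, for all $n,\alpha,\beta$.*
2. *The set $\mathcal L(T)$ is isolated and closed under $\sim$.*

## 3 Coexistence

By a *network* we mean a choice of the functions $val_h,w_h,F,P$. An *instance* of a network is a compact Transformer obtained by also choosing the embedding and the positional encodings.

In Appendix A.1 we construct a two-layer network $U$ that depends only on $\Sigma$. It has $O(q)$ softmax heads, whose logits are additive positional biases, and a softmax output. All its other operations are affine, except for a single ReLU neuron.

**Theorem 1.** *For $S\subseteq\Sigma^\omega$, the following are equivalent:*

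1. *$S=\mathcal L(T)$ for some compact Transformer $T$;*
2. *$S$ is countable, isolated, and closed under $\sim$;*
3. *$S=\mathcal L(T)$ for some instance $T$ of $U$.*

Finite changes do not affect $d_H$. Hence a countable family can be learned by one compact Transformer if and only if it is isolated.

For example, comparing frequencies of 1s shows that $(0^{k-1}1)^\omega$ is at distance at least $1/(k(k+1))$ from every other sequence of this form.

**Corollary 1.** *Some instance of $U$ eventually learns $(0^{k-1}1)^\omega$ for every $k\ge2$.*

These are the sequences on which the experiments of [1] exhibit a critical period. Compactness forces a critical period when the all-0 sequence is also learned, but it does not force one on its own.

For families that are not isolated, some errors are unavoidable. They can nevertheless be made rare.

**Theorem 2.** *For every countable $S\subseteq\Sigma^\omega$ and every $\delta>0$, some instance $T$ of $U$ has $\operatorname{acc}(T,\alpha)\ge1-\delta$ for all $\alpha\in S$. No compact Transformer has accuracy $1$ on all periodic sequences.*

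One may take for $S$ all periodic sequences, or even all computable ones.

## 4 Interference

The next theorem shows that $U$ needs both its non-analytic neuron and its second layer.

**Theorem 3.** *For every $\eta>0$ there is a family $S$ of periodic sequences, with pairwise distances at least $1-1/q-\eta$, such that:*

1. *some instance of $U$ eventually learns every member of $S$;*
2. *for every analytic compact Transformer $T$, some $\alpha\in S$ has $\operatorname{acc}(T,\alpha)\le1/q+\eta$;*
3. *no one-layer compact Transformer eventually learns every member of $S$.*

The idea for item 2 is to sample many periodic sequences from the same slightly biased distribution $u$. A compact Transformer gives almost the same output on most of them, so it can predict them well only where its output on $u$ is a tie. For an analytic Transformer, a tie at a generic $u$ is a tie on every periodic sequence, and then there is no margin.

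Both constants in Theorem 3 are optimal.

**Proposition 1.** *Some analytic compact Transformer has accuracy $1/q$ on every periodic sequence. If a countable family satisfies $D_n(\alpha,\beta)/n\to1-1/q$ for all distinct members $\alpha,\beta$, then a one-layer analytic compact Transformer eventually learns all its members.*

Together with Theorems 2 and 3, this determines the best worst-case accuracy.

**Corollary 2.** *The quantity*

$$\sup_T\ \inf_{\alpha\text{ periodic}}\operatorname{acc}(T,\alpha)$$

*equals $1$, and is not attained, when $T$ ranges over compact Transformers. It equals $1/q$, and is attained, when $T$ ranges over analytic compact Transformers.*

## 5 Conclusion – Near and Distant Dilemmas

For compact Transformers in general, a countable family creates a dilemma only when its members come too close to one another, and the cost is an arbitrarily small fraction of tokens. Analytic Transformers also face dilemmas among distant sequences. In the worst case, these cost the entire advantage over guessing.

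**Limitations.** As in [1], the results concern expressivity in exact arithmetic and say nothing about training. The positive results store the target sequences in the positional encoding. We do not know whether they can be obtained with dot-product attention and absolute encodings alone. Margins depend on the sequence and can be very small. Theorem 3 makes no claim about predictions whose margin tends to zero, and it gives no bound on the period of the hard sequence. An exact classification of the sets $\mathcal L(T)$ for analytic $T$ remains open.

## A Missing Proofs

### A.1 The network $U$

Let $\operatorname{ord}(j)$ be the exponent of $2$ in $j$. The positions with $\operatorname{ord}(j)=k$ have density $2^{-k-1}$, and they will work for expert $k$.

**Lemma 1.** *There is a network $U$, as described in Section 3, with the following property. Let $I\subseteq\mathbb N$, and for each $k\in I$ let $\alpha^k\in\Sigma^\omega$ and $r_k,\lambda_k\in(0,1]$. Then some instance of $U$ outputs $\operatorname{softmax}(z_n)$ on every prompt $\beta_1\ldots\beta_n$ with $n\ge2$, where*

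$$z_n(\sigma)=\frac1n\sum_{k\in I:\ \alpha^k_{n+1}=\sigma}V_k(n),\qquad V_k(n)=\sum_{\substack{(1-\lambda_k)n<j\le n\\ \operatorname{ord}(j)=k}}\max\Big\{0,\ r_k-\frac{D_j(\beta,\alpha^k)}j\Big\}.$$

*Proof.* Head $h$ has weight function $w_h(x,x',p)=\exp(p_h)$. A bounded positional encoding can therefore prescribe arbitrary weights in $[1,9]$.

We first remove the effect of normalization. Fix a query position $j\ge2$, a parity $b$, and numbers $c_1,\dots,c_j\in[0,1]$. Give weight $1+c_i$ to each $i\le j$ of parity $b$. Give all other $i\le j$ a common weight, chosen to make the total $3j$. Each parity class has between $j/3$ and $2j/3$ elements, so all weights lie in $[1,9]$. If the values $v_i$ vanish outside parity $b$, the head outputs

$$\frac1{3j}\sum_{i\le j}(1+c_i)v_i.\tag{1}$$

*Embedding.* The vector $e(\sigma,j)$ contains a one-hot encoding of $(\sigma,j\bmod2)$ and a number $\rho_j$. We put $\rho_j=r_k$ if $k=\operatorname{ord}(j)\in I$, and $\rho_j=-1$ otherwise.

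*First layer.* There is a head for every pair $(\sigma,b)$, with values $v_i=\mathbf 1[\beta_i=\sigma,\ i\equiv b\pmod 2]$. Let $A_j$ be the sum of their outputs at $j$. If $k=\operatorname{ord}(j)\in I$, use (1) with $c_i=\mathbf 1[\alpha^k_i=\sigma]$. This gives $3A_j=2-D_j(\beta,\alpha^k)/j$. At all other $j$, including all odd $j$, use uniform weights, so that $A_j=1$. The ReLU neuron computes

$$g_j=\max\{0,\ \rho_j+3A_j-2\}.$$

This equals $\max\{0,r_k-D_j(\beta,\alpha^k)/j\}$ in the first case and $0$ in the second.

*Second layer.* There is a head for every $\sigma$, with values $g_j$, which vanish at odd $j$. At query position $n$, use (1) with $b=0$. Take $c_j=1$ if $k=\operatorname{ord}(j)\in I$, $j>(1-\lambda_k)n$ and $\alpha^k_{n+1}=\sigma$. Take $c_j=0$ otherwise. Three times the output of this head is $z_n(\sigma)+\frac1n\sum_{j\le n}g_j$. The last term does not depend on $\sigma$, so it cancels in the final softmax. ∎

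We use two observations. First, $z_n(\sigma)\in[0,1]$. Hence a difference of output probabilities and the corresponding difference of scores $z_n$ have the same sign, and agree up to factors depending only on $q$. Second, since $g_j\le1$, for every $K$ we have

$$\sum_{k>K}V_k(n)\le2^{-K}n.\tag{2}$$

### A.2 Proof of Theorem 1

The implication $3\Rightarrow1$ is trivial. For $1\Rightarrow2$, Fact 1 gives everything except countability. A learned sequence is recovered from a sufficiently long finite prefix by greedy decoding, so there are countably many of them.

To prove $2\Rightarrow3$, choose one representative $\alpha^k$, $k\in I\subseteq\mathbb N$, from each $\sim$-class of $S$. By isolation, there are $\delta_k\in(0,1]$ with

$$d_H(\alpha^i,\alpha^k)>\max\{\delta_i,\delta_k\}\qquad(i\ne k).\tag{3}$$

Let $T$ be given by Lemma 1 with $r_k=\delta_k/8$ and $\lambda_k=1$. Fix $\beta\in\Sigma^\omega$. Call expert $k$ *active* at time $n$ if $D_n(\beta,\alpha^k)<r_kn$. The function $V_k$ is nondecreasing, and it increases only when $k$ is active.

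**Claim.** *Let $i\ne k$. For all large $n$, if $k$ is active at time $n$, then $i$ is inactive at every time $j\in[n/4,n]$.*

Otherwise, for arbitrarily large $n$ and $j\in[n/4,n]$,

$$D_j(\alpha^i,\alpha^k)\le D_j(\beta,\alpha^i)+D_n(\beta,\alpha^k)<(r_i+4r_k)j\le\tfrac58\max\{\delta_i,\delta_k\}\,j.$$

This contradicts (3) and proves the Claim.

**Every member of $S$ is learned.** Suppose $\beta\sim\alpha^k$. Then $k$ is active at all large times, and $V_k(n)/n\to r_k2^{-k-1}>0$. By the Claim, each other $V_i$ is bounded. With (2), this gives $\sum_{i\ne k}V_i(n)=o(n)$. Hence $\beta\in\mathcal L(T)$.

**Nothing else is learned.** Suppose $\beta\in\mathcal L(T)$. By (2), there are $\varepsilon>0$, $K$ and $N$ such that

$$\sum_{k\le K:\ \alpha^k_{n+1}=\beta_{n+1}}V_k(n)\ \ge\ \varepsilon n+\sum_{k\le K:\ \alpha^k_{n+1}=\sigma}V_k(n)\tag{4}$$

for all $n\ge N$ and $\sigma\ne\beta_{n+1}$. Enlarge $N$ so that the Claim applies for $n\ge N$ to all pairs of experts $i,k\le K$. Put $V=\sum_{k\le K}V_k$. Then $\varepsilon n\le V(n)\le n$ for $n\ge N$.

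*Case 1: at some time $n\ge N$, an active expert $k\le K$ has $V_k(n)\ge V(n)/2$.* Then (4) forces $\beta_{n+1}=\alpha^k_{n+1}$. So $k$ is active at time $n+1$, and by the Claim no other expert $i\le K$ is. Thus $V_k(n+1)\ge V(n+1)/2$. By induction, $\beta\sim\alpha^k$, and therefore $\beta\in S$.

*Case 2: there is no such time.* Whenever some $k\le K$ is active at a time $n\ge N$, we then have

$$V(n)\le2\sum_{i\le K,\ i\ne k}V_i(n)=2\sum_{i\le K,\ i\ne k}V_i(\lfloor n/4\rfloor)\le2V(\lfloor n/4\rfloor),$$

where the equality follows from the Claim. For an arbitrary large $n$, let $n'\le n$ be the last time at which $V$ increased. Some expert $k\le K$ is active at $n'$, and $n'\ge N$ because $V$ is unbounded. Therefore

$$V(n)=V(n')\le2V(\lfloor n'/4\rfloor)\le2V(\lfloor n/4\rfloor).$$

So $\mu=\limsup_n V(n)/n$ satisfies $\mu\le\mu/2$. This contradicts $\varepsilon\le\mu\le1$, and Case 2 cannot occur. ∎

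### A.3 Proof of Theorem 2

Assume $\delta\le1$, and enumerate $S$ as $(\alpha^k)_{k\in I}$. Apply Lemma 1 with $r_k=\lambda_k=\delta2^{-k-1}$. Let the input be $\beta=\alpha^m$. Then $V_m(n)/n\to r_m^2\,2^{-m-1}>0$.

Say that expert $k$ *misleads* at time $n$ if $V_k(n)>0$ and $\alpha^k_{n+1}\ne\beta_{n+1}$. When no expert misleads, all wrong tokens have score $0$. At all large times of this kind, the margin is thus at least a positive constant depending on $m$.

Fix $N$, and let $n\le N$ be the last time up to $N$ at which $k$ misleads, if there is one. Since $V_k(n)>0$, some $j\in((1-r_k)n,n]$ has $D_j(\beta,\alpha^k)<r_kj$. Hence

$$D_{n+1}(\beta,\alpha^k)\le r_kj+(n+1-j)\le2r_kN+1.$$

Each time at which $k$ misleads contributes a different disagreement, so $k$ misleads at most $2r_kN+1$ times up to $N$. Only experts $k\le\log_2N$ have a position up to $N$. The total number of times with a misleading expert is therefore at most $\delta N+\log_2N$. This proves the first statement.

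For the second, let $0,1\in\Sigma$, and suppose that a compact $T$ has accuracy $1$ on $0^\omega$. For some $\varepsilon>0$, the set $B=\{n:M_n(0^\omega)\ge\varepsilon\}$ has positive lower density. By Fact 1, choose $k\ge2$ such that changing at most a $2/k$ fraction of a prompt, keeping its last token, moves the output by at most $\varepsilon/3$. Some residue class $c\bmod k$ meets $B$ in a set of positive upper density.

Let $\beta$ have 1s at the positions congruent to $c+1$ and 0s elsewhere. At all large $n\in B$ congruent to $c$, we have $\beta_n=0$, so $T$ prefers $0$, while $\beta_{n+1}=1$. Thus $\operatorname{acc}(T,\beta)<1$. ∎

**Remark 1.** Sections A.1–A.3 use only that the neuron is continuous, vanishes on $(-\infty,0]$, and maps $(0,1]$ into $(0,1]$. It may be replaced by the smooth function equal to $e^{-1/t}$ for $t>0$ and to $0$ otherwise. So in Theorem 3, analyticity cannot be weakened to infinite differentiability.

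### A.4 Proof of Theorem 3

Fix $0<\eta<1/(2q)$. It suffices to prove the theorem with $4\eta$ in place of $\eta$.

#### A.4.1 Mixed sequences

A *mixed sequence* is an element $u\in\Delta(\Sigma)^\omega$. We identify tokens with point masses. Let $\mathcal P$ be the countable set of periodic mixed sequences with rational entries. Let $\mathcal P_\eta$ consist of those $u\in\mathcal P$ with $|u_i(\sigma)-1/q|<\eta$ for all $i,\sigma$. The everywhere uniform sequence is denoted by $\bar u$.

We extend a compact Transformer $T$ to mixed sequences. For layer $\ell$, let $\Phi_\ell(x,x',p)$ list the numerator term $w_h(x,x',p)\,val_h(x)$ and the denominator term $w_h(x,x',p)$ of every head. Let $\Psi_\ell(m,x)$ divide each numerator in $m$ by its denominator, and apply $F$ to the results and $x$. For a mixed sequence $u$ and a token $s$, put $x_j^0(u,s)=e(s,j)$ and

$$m_j^\ell(u,s)=\frac1j\sum_{i\le j}\sum_{\tau\in\Sigma}u_i(\tau)\,\Phi_\ell\big(x_i^{\ell-1}(u,\tau),\,x_j^{\ell-1}(u,s),\,p_\ell(i,j)\big),\tag{5}$$

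$$x_j^\ell(u,s)=\Psi_\ell\big(m_j^\ell(u,s),\,x_j^{\ell-1}(u,s)\big).$$

Let $T_n(u,s)$ be the value of $P$ at the state $x_n^\ell(u,s)$ of the last layer. For a sequence of tokens $\alpha$, induction on $\ell$ shows that $x_j^\ell(\alpha,\alpha_j)$ is the ordinary hidden state. Hence

$$T_n(\alpha,\alpha_n)=T(\alpha_1\ldots\alpha_n).$$

All arguments of $\Phi_\ell,\Psi_\ell,P$ stay in compact subsets of their domains that depend only on $T$. Indeed, suppose the states of layer $\ell-1$ lie in a compact set. Then $m_j^\ell$ lies in the convex hull of a compact image of $\Phi_\ell$. This hull is compact, and the denominators are positive on it. So the states of layer $\ell$ lie in a compact set too.

For $\theta=(s,\sigma,\tau)\in\Sigma^3$, define the *gap*

$$G_{n,\theta}(u)=T_n(u,s)(\sigma)-T_n(u,s)(\tau).$$

#### A.4.2 Clouds and the family $S$

Let $u\in\mathcal P$, and let $\beta^1,\dots,\beta^K\in\Sigma^\omega$ share a period $L$ with $u$. Put $y_i^a=\beta_i^a-u_i\in\mathbb R^\Sigma$. Let $\pi_n(s,\sigma)$ be the fraction of indices $a$ with $(\beta_n^a,\beta^a_{n+1})=(s,\sigma)$, and put

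$$\kappa_n=\sum_{s,\sigma}\big|\pi_n(s,\sigma)-u_n(s)u_{n+1}(\sigma)\big|.$$

We call $\beta^1,\dots,\beta^K$ a *$K$-cloud around $u$* if:

- **(C1)** $\big|\frac1L\sum_{i\le L}\langle y_i^a,y_i^b\rangle\big|<1/K$ for all $a\ne b$;
- **(C2)** both $\kappa_L$ and $\frac1L\sum_{n\le L}\kappa_n$ are at most $2q^2/\sqrt K$.

**Lemma 2.** *There is a family $S$ of periodic sequences, with pairwise distances at least $1-1/q-2\eta$, that contains a $K$-cloud around $u$ for every $K$ and every $u\in\mathcal P_\eta$.*

*Proof.* Enumerate the pairs $(u,K)$ and add one cloud at a time. Let $L\ge2$ be a large common multiple of the periods of $u$ and of the finitely many sequences already chosen. Sample $\beta_i^a$ from $u_i$, independently for $i\le L$ and $a\le K$, and extend periodically.

Each $\pi_n(s,\sigma)$ has mean $u_n(s)u_{n+1}(\sigma)$ and variance at most $1/(4K)$. Hence $\mathbb E\kappa_n\le q^2/(2\sqrt K)$. By Markov's inequality, (C2) holds with probability at least $1/2$.

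The average in (C1) has bounded independent terms of mean zero. So (C1) holds with probability tending to $1$ as $L\to\infty$.

Finally, condition on any other old or new sequence. The sequence $\beta^a$ agrees with it at the positions $i\le L$ independently, each time with probability below $1/q+\eta$. So all the required distance bounds also hold with probability tending to $1$. For large $L$, some sample satisfies every condition. ∎

Fix this $S$. It is countable, and it is isolated because $1-1/q-2\eta>0$. Theorem 1 gives item 1.

We next show that compact Transformers cannot distinguish most members of a cloud from its center.

**Lemma 3.** *For every compact $T$ there are numbers $\varepsilon_K\to0$ such that every $K$-cloud around any $u\in\mathcal P$ satisfies*

$$\limsup_{n\to\infty}\frac1K\sum_{a=1}^K\max_s\|T_n(\beta^a,s)-T_n(u,s)\|\le\varepsilon_K.$$

*Proof.* Consider the $K\times K$ Gram matrix with entries $\frac1j\sum_{i\le j}\langle y_i^a,y_i^b\rangle$. Its diagonal entries are at most $2$. For large $j$, (C1) bounds its other entries by $1/K$ in absolute value, so its operator norm is at most $3$. Consequently, for such $j$ and any $f_1,\dots,f_j\in\mathbb R^\Sigma$ with $\|f_i\|\le B$,

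$$\sum_a\Big(\frac1j\sum_{i\le j}\langle y_i^a,f_i\rangle\Big)^2\le3qB^2,\qquad\text{so}\qquad\frac1K\sum_a\Big|\frac1j\sum_{i\le j}\langle y_i^a,f_i\rangle\Big|\le B\sqrt{\frac{3q}K}.\tag{6}$$

The functions $\Phi_\ell,\Psi_\ell,P$ are bounded and uniformly continuous on the compact sets of Section A.4.1. They therefore have a common modulus of continuity $\omega$ that is continuous, concave and nondecreasing, with $\omega(0)=0$. Put

$$R_j^\ell(a)=\max_s\|x_j^\ell(\beta^a,s)-x_j^\ell(u,s)\|,\qquad E_\ell=\limsup_{j\to\infty}\frac1K\sum_aR_j^\ell(a).$$

Then $E_0=0$. In (5), first replace the states of $\beta^a$ by those of $u$, and then replace the coefficients $\beta^a_i(\tau)$ by $u_i(\tau)$. This gives

$$\begin{aligned}\|m_j^\ell(\beta^a,s)-m_j^\ell(u,s)\|\le{}&\frac1j\sum_{i\le j}\omega\big(R_i^{\ell-1}(a)+R_j^{\ell-1}(a)\big)\\&+\Big\|\frac1j\sum_{i\le j}\sum_\tau y_i^a(\tau)\,\Phi_\ell\big(x_i^{\ell-1}(u,\tau),x_j^{\ell-1}(u,s),p_\ell(i,j)\big)\Big\|.\end{aligned}$$

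Take the maximum over $s$, the average over $a$, and the upper limit in $j$. By Jensen's inequality, the first term contributes at most $\omega(2E_{\ell-1})$. In the second term, the values of $\Phi_\ell$ do not depend on $a$. Applying (6) to each coordinate and each $s$ bounds its contribution by $C/\sqrt K$, with $C$ depending only on $T$. A second application of Jensen's inequality yields

$$E_\ell\le\omega\big(E_{\ell-1}+\omega(2E_{\ell-1})+C/\sqrt K\big).$$

Iterate over the layers, and apply $\omega$ once more for $P$. The resulting bound depends only on $T$ and $K$, and tends to $0$ as $K\to\infty$. ∎

#### A.4.3 Analytic Transformers

In this subsection $T$ is analytic and compact. Let $\Omega_\rho$ be the set of complex numbers at distance less than $\rho$ from $[0,1]$.

**Lemma 4.** *There are $\rho,C>0$ such that, for all mixed sequences $u,v$ and all $n,s$, the function $t\mapsto T_n((1-t)u+tv,s)$ extends from $[0,1]$ to a holomorphic function on $\Omega_\rho$ bounded by $C$.*

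*Proof.* Call a family of functions from $[0,1]$ to a Euclidean space *uniform* if its members extend holomorphically to a common $\Omega_\rho$ with a common bound. Sums and products of boundedly many terms preserve uniformity, and so do averages of arbitrarily many terms.

Suppose a uniform family maps $[0,1]$ into a compact set $Q$, and $f$ is real-analytic near $Q$. Then composition with $f$ also preserves uniformity. Indeed, $f$ has a bounded holomorphic extension to the complex $r$-neighborhood of $Q$, for some $r>0$. By Cauchy's estimate, the members of the family have uniformly bounded derivatives on $\Omega_{\rho/2}$. Hence they all map $\Omega_{\rho'}$ into that neighborhood, for one sufficiently small $\rho'$.

The vectors $e(s,j)$ and $p_\ell(i,j)$ form uniform families of constant functions. The coefficients $(1-t)u_i(\tau)+tv_i(\tau)$ form a uniform family as well. The functions $\Phi_\ell,\Psi_\ell,P$ are analytic near the compact sets of Section A.4.1. The lemma follows from (5) by induction on $\ell$. ∎

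The next lemma provides a nearly uniform $u$ at which, most of the time, only the gaps that are small on every periodic sequence are small. It is essential that the threshold $\gamma$ does not depend on $\beta$ or $\varepsilon$.

**Lemma 5.** *There are $u\in\mathcal P_\eta$, $\gamma>0$ and an infinite set $\mathcal N\subseteq\mathbb N$ such that, for every $\beta\in\mathcal P$ and every $\varepsilon>0$,*

$$\limsup_{N\in\mathcal N}\frac1N\Big|\big\{n\le N:\ \exists\theta\ \ |G_{n,\theta}(u)|\le\gamma\text{ and }|G_{n,\theta}(\beta)|\ge\varepsilon\big\}\Big|\le\eta.$$

*Proof.* Regard $G_n=(G_{n,\theta}(v))_{\theta,v}$ as a point of the compact metrizable space $[-1,1]^{\Sigma^3\times\mathcal P}$. Let $X$ be the closure of $\{G_n:n\in\mathbb N\}$. Along some infinite set $\mathcal N$, the empirical distributions of $G_1,\dots,G_N$ converge weakly to a probability measure $\mu$ on $X$. Let $\nu$ be the product of $\mu$ with the counting measure on $\Sigma^3$. For $v\in\mathcal P$, put

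$$A(v)=\{(\xi,\theta)\in X\times\Sigma^3:\xi_\theta(v)\ne0\},\qquad A=\bigcup_{v\in\mathcal P}A(v).$$

We claim that, for all $v,v'\in\mathcal P$,

$$\nu\Big(\big(A(v)\cup A(v')\big)\setminus A\big((1-\tfrac1k)v+\tfrac1kv'\big)\Big)\longrightarrow0\qquad(k\to\infty).\tag{7}$$

Take $(\xi,\theta)\in A(v)\cup A(v')$, and write $\xi$ as a limit of points $G_n$. By Lemma 4 and Montel's theorem, there is a holomorphic function on $\Omega_\rho$ that equals $\xi_\theta((1-t)v+tv')$ at every rational $t\in[0,1]$. It is nonzero at $0$ or at $1$, so its zeros do not accumulate at $0$. It is thus nonzero at $t=1/k$ for all large $k$. Dominated convergence gives (7).

Since $\mathcal P$ is countable and $\nu$ is finite, there are $v^1,\dots,v^r\in\mathcal P$ with $\nu(A\setminus\bigcup_iA(v^i))<\eta/2$. Start from $u^0=\bar u$ and set $u^i=(1-\frac1k)u^{i-1}+\frac1kv^i$. At each step, use (7) to choose $k$ so large that $u^i\in\mathcal P_\eta$ and

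$$\nu\big((A(u^{i-1})\cup A(v^i))\setminus A(u^i)\big)<\frac{\eta}{2r}.$$

Then $u=u^r$ satisfies $\nu(A\setminus A(u))<\eta$. As $\gamma\downarrow0$, the sets

$$B_\gamma=\{(\xi,\theta)\in A:|\xi_\theta(u)|\le\gamma\}$$

decrease to $A\setminus A(u)$. Fix $\gamma>0$ with $\nu(B_\gamma)<\eta$.

Given $\beta$ and $\varepsilon$, let $Z$ be the set of $\xi\in X$ for which some $\theta$ has $|\xi_\theta(u)|\le\gamma$ and $|\xi_\theta(\beta)|\ge\varepsilon$. Every such pair $(\xi,\theta)$ lies in $B_\gamma$, so $\mu(Z)<\eta$. The set $Z$ is closed. By the portmanteau theorem, the upper limit of its empirical frequency along $\mathcal N$ is at most $\mu(Z)$. ∎

**Proof of item 2.** Take $u,\gamma,\mathcal N$ from Lemma 5. Choose $K$ with $\varepsilon_K\le\gamma\eta/2$ and $2q^2/\sqrt K\le\eta$. Let $\beta^1,\dots,\beta^K\in S$ be a $K$-cloud around $u$.

Suppose that $\operatorname{acc}(T,\beta^a)>1/q+4\eta$ for every $a$. Since the cloud is finite, there is one $\varepsilon>0$ such that each set $\{n:M_n(\beta^a)\ge\varepsilon\}$ has lower density above $1/q+4\eta$.

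Let $f_n(s)$ be a most probable token under $T_n(u,s)$. If $M_n(\beta^a)\ge\varepsilon$, then at least one of the following holds:

- **(i)** $\beta^a_{n+1}=f_n(\beta_n^a)$;
- **(ii)** some $\theta$ has $|G_{n,\theta}(u)|\le\gamma$ and $|G_{n,\theta}(\beta^a)|\ge\varepsilon$;
- **(iii)** $\max_s\|T_n(\beta^a,s)-T_n(u,s)\|\ge\gamma/2$.

To see this, suppose (i) fails and take $\theta=(\beta_n^a,\beta_{n+1}^a,f_n(\beta_n^a))$. Then $G_{n,\theta}(\beta^a)\ge\varepsilon$ and $G_{n,\theta}(u)\le0$. If (ii) also fails, then $G_{n,\theta}(u)<-\gamma$. The two gaps differ by more than $\gamma$, which implies (iii).

Now bound the frequency of each event among the pairs $a\le K$, $n\le N$, as $N\to\infty$ in $\mathcal N$. For each $n$, the fraction of indices $a$ satisfying (i) is

$$\sum_s\pi_n(s,f_n(s))\le\sum_su_n(s)\,u_{n+1}(f_n(s))+\kappa_n\le\frac1q+\eta+\kappa_n.$$

By (C2), event (i) has upper frequency at most $1/q+2\eta$. Event (ii) has upper frequency at most $\eta$, by Lemma 5. Event (iii) has upper frequency at most $2\varepsilon_K/\gamma\le\eta$, by Lemma 3 and Markov's inequality. The total is at most $1/q+4\eta$, a contradiction. ∎

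#### A.4.4 One-layer Transformers

**Proof of item 3.** Suppose a one-layer compact Transformer $T$ eventually learns every member of $S$. Let $n$ tend to infinity through the factorials, so that every fixed period eventually divides $n$.

We first show that

$$G_{n,\theta}(u)\to0\qquad\text{for all }u\in\mathcal P_\eta\text{ and all }\theta.\tag{8}$$

Let $\theta=(s,\sigma,\tau)$ with $\sigma\ne\tau$, and take a $K$-cloud in $S$ around $u$. All entries of $u$ exceed $1/(2q)$. By (C2), for large $K$ and then large $n$, at least $K/(8q^2)$ members have $(\beta^a_n,\beta^a_{n+1})=(s,\sigma)$. They are learned, so each of them has $G_{n,\theta}(\beta^a)>0$ for large $n$. By Lemma 3, one of them has

$$\|T_n(\beta^a,s)-T_n(u,s)\|\le8q^2\varepsilon_K+o(1).$$

Hence $\liminf G_{n,\theta}(u)\ge-16q^2\varepsilon_K$. Letting $K\to\infty$ and exchanging $\sigma$ with $\tau$ proves (8).

With one layer, the states inside (5) do not depend on $u$. So $m_n(u)=(m_n^1(u,s))_{s\in\Sigma}$ is linear in $u$. Each of its finitely many coordinates has the form $\frac1n\sum_{i\le n}\langle u_i,f_{i,n}\rangle$, with uniformly bounded $f_{i,n}$. The space of periodic $\mathbb R^\Sigma$-valued sequences has a countable spanning set. By a diagonal argument, we may pass to a subsequence along which $m_n$ converges pointwise on this space to a linear map $m$.

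Let $Y$ be the space of periodic sequences $y$ with $\sum_\tau y_i(\tau)=0$ for every $i$. The set

$$W=\{m(y):y\in Y,\ \sup\nolimits_i\|y_i\|<\eta\}$$

is convex and symmetric, and it spans the finite-dimensional space $m(Y)$. It is therefore a neighborhood of $0$ in $m(Y)$. By (6), for large $K$ some member $\beta\in S$ of a $K$-cloud around $\bar u$ has $m(\beta-\bar u)\in W$. Thus $m(\beta)=m(\bar u+y)$ for some $y\in Y$ with $\sup_i\|y_i\|<\eta$.

Approximating $y$ by rational elements of $Y$ with the same period, we find $u\in\mathcal P_\eta$ with $m(u)$ arbitrarily close to $m(\beta)$. Along our subsequence,

$$\limsup_n\|T_n(\beta,s)-T_n(u,s)\|\le\omega\big(\omega(\|m(\beta)-m(u)\|)\big).$$

Together with (8), this shows that all gaps of $\beta$ tend to $0$ along the subsequence. So $\beta$ is not eventually learned, a contradiction. ∎

### A.5 Proof of Proposition 1

For the first statement, choose $\zeta\in\Sigma^\omega$ uniformly at random. There are countably many periodic sequences, so almost surely $\zeta$ agrees with each of them with frequency $1/q$. Fix such a $\zeta$, store the one-hot encoding of $\zeta_{n+1}$ in $e(\cdot,n)$, and output its softmax.

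For the second, enumerate the family as $\alpha^1,\alpha^2,\dots$ without repetitions. On input $\beta$, consider the scores

$$z_n(\sigma)=\sum_{k:\ \alpha^k_{n+1}=\sigma}2^{-k}\Big(1-\frac1q-\frac{D_n(\beta,\alpha^k)}n\Big).$$

They can be written as $\frac1n\sum_{i\le n}t^\sigma_{i,n}(\beta_i)$, where

$$t^\sigma_{i,n}(\tau)=\sum_{k:\ \alpha^k_{n+1}=\sigma}2^{-k}\big(\mathbf 1[\alpha_i^k=\tau]-1/q\big)\in[-1,1].$$

Use a head for every triple $(\sigma,\tau,b)$, with values $\mathbf 1[\beta_i=\tau,\ i\equiv b\pmod2]$, and apply (1) with $c_i=(1+t^\sigma_{i,n}(\tau))/2$. Summing the outputs over $\tau$ and $b$ gives $1/2+z_n(\sigma)/6$. So a one-layer analytic compact Transformer outputs $\operatorname{softmax}(z_n)$ for $n\ge2$.

If $\beta=\alpha^m$, the term $k=m$ adds $2^{-m}(1-1/q)$ to the score of the correct token. The sum of the absolute values of all other terms tends to $0$, by dominated convergence. The scores are bounded, so $\alpha^m$ is eventually learned. ∎
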